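# Restart Rates of Parallel Tempering From a Stationary Current

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) with a variational reference is stabilized by attaching a second, fixed reference to the target. Surjanovic, Syed, Bouchard-Côté and Campbell showed that the restart rates of the two legs then add, and found the limiting rate for fine annealing schedules. Their proof uses renewal theory, recursions for mean hitting times, and an earlier limit theorem. We give a short proof that needs none of these. We mark the replicas that are on their way from a reference to the target, and write down marking probabilities that the swaps preserve. The restart rate is the resulting current of marks. The fine-schedule limit follows from dominated convergence. The proof also gives a finite-time error bound, and it needs only first moments of the log-density ratio, in place of third moments.

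## 1 Introduction

Parallel tempering samples from a difficult target $\pi_1$ by exchanging states along a ladder of distributions that begins at a tractable reference. Its efficiency is commonly measured by the *restart rate*, the frequency with which replicas cross from the reference to the target. Surjanovic et al. [1] tune a variational reference $q_\phi$ to increase this rate. Since tuning can lose modes, they also keep a fixed reference $\pi_0$ and place the target between the two. The central guarantee for this algorithm [1, Section 3.5] is that its restart rate is the sum of the rates of its two legs.

The proof in [1, Appendix E] follows one replica around the whole ladder. It sets up two delayed renewal processes, solves coupled recursions for their mean interarrival times, and applies the renewal theorem. One hitting time, the one-reference rate and the fine-schedule limit are imported from [2]. The mean interarrival times depend on the total length of the ladder, which cancels at the end.

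In this work we ask instead how likely each *chain* is to hold a replica that is due to restart. Such a replica never gets past the target, so the other leg does not enter the calculation. The probabilities have an explicit stationary form that can be checked on a single swap. This gives the one-reference and two-reference rates together (Lemma 1). A direct argument then gives the limit (Lemma 2). These two lemmas, proved in Appendix B without using any result of [1] or [2], are the entire proof.

**Related work.** The one-reference formula for general rejection rates, and its limit, are due to Syed et al. [2]. For equal rejection rates, Predescu et al. [3] had obtained the formula from hitting probabilities, by induction on the number of chains. Zhang et al. [4] extend the results of [2] to accelerated swaps, and Biron-Lattes et al. [5] prove analogues for simulated tempering. Labelling replicas by the last end visited, and studying their steady current, is an idea we take from Katzgraber et al. [6], who work in a diffusion approximation. Nadler and Hansmann [7] relate this current to passage times for a reversible master equation. Reading $r/(1-r)$ as a resistance goes back to Landauer [8], and our profile is an alternating version of the familiar linear profile of boundary-driven symmetric exclusion. Our contribution is to make the current argument exact for even–odd swaps and to use it as the initial condition, which removes hitting times and long-run limit theorems from the proof.

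## 2 Background

Given a reference $\pi_0$, let $\ell=\log(\pi_1/\pi_0)$ and $\pi_\beta\propto\pi_0e^{\beta\ell}$. A schedule $\mathcal B_N$ is a sequence $0=\beta_0<\dots<\beta_N=1$, with mesh $\|\mathcal B_N\|=\max_n(\beta_{n+1}-\beta_n)$. Chain $n$ targets $\pi_{\beta_n}$, and *edge* $n$ joins chains $n$ and $n+1$.

Iteration $t=1,2,\dots$ of non-reversible PT first updates each chain independently with a kernel that preserves its distribution. It then proposes a swap on every edge $n\equiv t\pmod 2$. The states $x^n,x^{n+1}$ are exchanged with probability

$$
1\wedge\frac{\pi_{\beta_n}(x^{n+1})\,\pi_{\beta_{n+1}}(x^n)}{\pi_{\beta_n}(x^n)\,\pi_{\beta_{n+1}}(x^{n+1})}
=1\wedge e^{(\beta_{n+1}-\beta_n)(\ell(x^n)-\ell(x^{n+1}))}. \tag{1}
$$

We write $1-r_n>0$ for the mean of (1) under $\pi_{\beta_n}\otimes\pi_{\beta_{n+1}}$. The global communication barrier is

$$
\Lambda(\pi_0,\pi_1)=\int_0^1\lambda(\beta)\,d\beta,\qquad
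\lambda(\beta)=\tfrac12\,\mathbb E|\ell(X_\beta)-\ell(X'_\beta)|,\qquad X_\beta,X_\beta'\overset{iid}{\sim}\pi_\beta .
$$

A *replica* (a "machine" in [1]) is a label that moves with accepted swaps. A replica is *marked* whenever it is in the reference chain, and it keeps the mark until it enters the target chain. At that moment a *restart* is counted and the mark is erased. If $R_t$ is the number of restarts in $t$ iterations, the restart rate is $\tau(\mathcal B_N)=\lim_t\mathbb E[R_t]/t$. The convention in [1] may leave the replica that starts at the reference initially unmarked. This changes $R_t$ by at most one and does not affect the rate.

## 3 Restart rate with two references

Let $q_\phi$ be a second reference, with schedule $\mathcal B_{\phi,N_\phi}$ and restart rate $\tau_\phi(\mathcal B_{\phi,N_\phi})$. Joining the two ladders at the target gives chains $0,\dots,\bar N$, where $\bar N=N_\phi+N$. The distributions $q_\phi$, $\pi_1$ and $\pi_0$ sit in chains $0$, $N_\phi$ and $\bar N$. The joined schedule $\bar{\mathcal B}_{\phi,\bar N}$ gives each leg half of $[0,1]$, so its mesh is half the larger of the two meshes.

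Each reference issues its own kind of mark. Let $\bar R_t$ count restarts of both kinds, and let $\bar\tau_\phi(\bar{\mathcal B}_{\phi,\bar N})=\lim_t\mathbb E[\bar R_t]/t$.

### 3.1 Additivity and the fine-schedule limit

The result relies on integrability of the log-density ratios (Assumption 1) and on efficient local exploration (Assumption 2). Both are stated in Appendix A.

**Theorem 1** (Two-reference restart rate [1]). *Suppose that $q_\phi$ and $\pi_0$ satisfy Assumption 1, and that the two legs and the joined ladder satisfy Assumption 2. Then all three restart rates exist, and*

$$
\bar\tau_\phi(\bar{\mathcal B}_{\phi,\bar N})=\tau_\phi(\mathcal B_{\phi,N_\phi})+\tau(\mathcal B_N).
$$

*As $\|\bar{\mathcal B}_{\phi,\bar N}\|\to0$,*

$$
\bar\tau_\phi(\bar{\mathcal B}_{\phi,\bar N})\longrightarrow
\frac1{2+2\Lambda(q_\phi,\pi_1)}+\frac1{2+2\Lambda(\pi_0,\pi_1)} .
$$

*In addition, $\big|\mathbb E[\bar R_t]-t\,\bar\tau_\phi(\bar{\mathcal B}_{\phi,\bar N})\big|\le\bar N$ for every $t$.*

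The finite-time bound is not part of the statement in [1].

### 3.2 The meaning of efficient local exploration

Assumption 2 says that each replica moves as a Markov chain with rejection probabilities $r_n$. This is the form in which efficient local exploration is used in [1, Appendix E]. It follows from the independent Bernoulli swaps of [2, Section 3.3].

The condition printed in [1] and [2] asks for stationarity and for $\ell(\bar X)$ to be independent of $\ell(X)$, where $\bar X$ is the result of exploring from $X$. Both papers take this to imply the Markov property. Read literally it does not, and additivity can then fail. The next result shows that the stronger reading is needed for any proof, and gives a condition on the kernels that supplies it. It is not used in the proof of Theorem 1.

**Proposition 2** (Efficient local exploration).

1. *Suppose that the chains start at stationarity and that, for every kernel on each leg, $\ell(\bar X)$ is independent of $X$ at stationarity, where $\ell$ is that leg's log-density ratio. Then Assumption 2 holds for both legs and for the joined ladder.*
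2. *If $\ell(\bar X)$ is only required to be independent of $\ell(X)$, additivity can fail, even on a four-point space.*

The condition in part 1 is of the kind adopted in later work: see [9, Assumption 4.1] and [5, Assumption 4.1].

## 4 Conclusion

The restart rate from a reference is a current that depends only on the edges between that reference and the target. This explains why the two rates add, and it reduces the exact formula to an identity for one swap. Like the earlier analyses, ours treats an idealized model of local exploration. The example in Appendix C shows that, when exploration has memory, one leg can change the restart rate of the other.

## A Assumptions

**Assumption 1** (Integrable reference). The reference $\pi_0$ and the target $\pi_1$ are mutually absolutely continuous, and $\mathbb E_0|\ell|+\mathbb E_1|\ell|<\infty$. Here $\mathbb E_0$ and $\mathbb E_1$ are expectations under $\pi_0$ and $\pi_1$.

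A PT-suitable reference in the sense of [1] has finite third moments, and so satisfies this assumption.

**Assumption 2** (Efficient local exploration). For every replica and every iteration, conditionally on the sequence of chains that the replica has occupied so far, a swap proposed to it on edge $n$ is accepted with probability $1-r_n$.

## B Proof of Theorem 1

### B.1 The current of marks

**Lemma 1.** *Consider a ladder with a reference in chain $0$, the target in chain $M\ge1$, and any number of chains beyond the target. Even and odd edges alternate, starting with either parity. Under Assumption 2, the number $R_t$ of restarts from chain $0$ satisfies*

$$
\Big|\mathbb E[R_t]-\frac{Jt}{2}\Big|\le M,
\qquad\text{where}\qquad
J=\Big(1+\sum_{n=0}^{M-1}\frac{r_n}{1-r_n}\Big)^{-1}.
$$

*Proof.* For $0\le n\le M$, set

$$
u_n=J\Big(1+\sum_{k=n}^{M-1}\frac{r_k}{1-r_k}\Big).
$$

Then $1=u_0\ge\dots\ge u_M=J$, and

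$$
(1-r_n)\,\big[u_n-(u_{n+1}-J)\big]=J\qquad(0\le n<M). \tag{2}
$$

Consider the following property of the marks at the start of an iteration.

> **(P)** Each chain $0<n<M$ holds a mark with probability $u_n$ if it is about to be paired with chain $n+1$, and with probability $u_n-J$ if it is about to be paired with chain $n-1$.

Make (P) true initially by giving extra marks to the replicas in chains $1,\dots,M-1$, using coins independent of the run. An extra mark causes at most one extra restart. The new restart count $\tilde R_t$ therefore satisfies $R_t\le\tilde R_t\le R_t+M-1$.

Suppose that (P) holds and that edge $n<M$ is proposed. Let $c$ and $c'$ indicate marks in chains $n$ and $n+1$, and let $A$ indicate acceptance. Then

$$
\mathbb E[c]=u_n,\qquad \mathbb E[c']=u_{n+1}-J .
$$

This includes the end edges, because chain $0$ always holds a mark ($u_0=1$) and chain $M$ never does ($u_M-J=0$).

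Whether a given replica is marked and in a given chain depends only on its own past trajectory and its coin. Summing Assumption 2 over replicas gives $\mathbb E[Ac]=(1-r_n)\mathbb E[c]$, and likewise for $c'$. By (2),

$$
\mathbb E[A(c-c')]=J. \tag{3}
$$

The swap turns $(c,c')$ into $\big(c-A(c-c'),\ c'+A(c-c')\big)$, whose mean is $(u_n-J,\ u_{n+1})$. At the next iteration every interior chain is paired with its other neighbour, so (P) holds again. By induction, (3) holds at every proposal on an edge $n<M$.

No mark gets past the target, so restarts occur only on edge $M-1$. There $c'=0$, and $A(c-c')$ is the indicator of a restart. This edge is proposed at every second iteration, so $|\mathbb E[\tilde R_t]-Jt/2|\le1/2$. The claim follows. ∎

### B.2 Fine schedules

**Lemma 2.** *Under Assumption 1, $\sum_{n<N}r_n/(1-r_n)\to\Lambda(\pi_0,\pi_1)<\infty$ as $\|\mathcal B_N\|\to0$.*

*Proof.* Let $U,V$ be independent copies of $\ell(X)$ with $X\sim\pi_0$, and let $Z_\beta=\mathbb E[e^{\beta U}]$. Since $e^{\beta U}\le1+e^U$, the function $Z_\beta$ is continuous and positive on $[0,1]$.

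For $a<b$, the mean acceptance probability between $\pi_a$ and $\pi_b$ is $\mathbb E[e^{aU+bV}\wedge e^{bU+aV}]/(Z_aZ_b)$. Both exponentials have mean $Z_aZ_b$, so the rejection rate is

$$
r(a,b)=\frac{\mathbb E\,\big|e^{aU+bV}-e^{bU+aV}\big|}{2Z_aZ_b}.
$$

By the mean value theorem, for some $s\in[a,b]$,

$$
\frac{|e^{aU+bV}-e^{bU+aV}|}{b-a}=|U-V|\,e^{sU+(a+b-s)V}\le|U-V|\,(1+e^U)(1+e^V).
$$

The right side has mean at most $4(\mathbb E_0|\ell|+\mathbb E_1|\ell|)<\infty$. Hence $r(a,b)\le C(b-a)$ for a constant $C$. By dominated convergence, as $a,b\to\beta$,

$$
\frac{r(a,b)}{b-a}\longrightarrow\frac{\mathbb E\big[|U-V|\,e^{\beta(U+V)}\big]}{2Z_\beta^2}=\lambda(\beta).
$$

The step function equal to $r_n/(\beta_{n+1}-\beta_n)$ on $[\beta_n,\beta_{n+1})$ is thus bounded by $C$ and tends pointwise to $\lambda$. Integrating gives $\sum_nr_n\to\Lambda\le C$. Finally, $\max_nr_n\le C\|\mathcal B_N\|\to0$, so dividing each term by $1-r_n$ does not change the limit. ∎

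### B.3 Completing the proof

Let $J_\phi$ and $J_0$ be the values of $J$ for the two legs. Applied to each leg alone, Lemma 1 gives $\tau_\phi(\mathcal B_{\phi,N_\phi})=J_\phi/2$ and $\tau(\mathcal B_N)=J_0/2$.

Joining the legs does not change their rejection rates. Applying Lemma 1 to the joined ladder, once from each end, gives

$$
\Big|\mathbb E[\bar R_t]-\frac{(J_\phi+J_0)\,t}{2}\Big|\le N_\phi+N=\bar N .
$$

This proves additivity and the finite-time bound. If the joined mesh tends to zero, so do the meshes of both legs. Lemma 2 then gives $J_\phi\to(1+\Lambda(q_\phi,\pi_1))^{-1}$ and $J_0\to(1+\Lambda(\pi_0,\pi_1))^{-1}$. ∎

## C Proof of Proposition 2

**Part 1.** For a kernel $K$ with invariant law $\pi_\beta$, the hypothesis says that $K(X,\ell^{-1}B)=\pi_\beta(\ell^{-1}B)$ almost surely, for $X\sim\pi_\beta$ and each Borel set $B$. The chains stay at stationarity, and they explore independently given the past. Hence the two new values of $\ell$ on a proposed edge are independent of the whole past and have their stationary joint law. By (1), the acceptance probability depends only on these two values, so its conditional mean is $1-r_n$. This applies to every edge of all three ladders.

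**Part 2.** On $\{0,1\}^2$, let $\pi_1=\pi_0$ be uniform and let $q_\phi(a,b)\propto4^{-a}$. Use the schedule $(0,\frac12,1)$ for $q_\phi$ and $(0,1)$ for $\pi_0$, and start at stationarity. The target explores by the flip $(a,b)\mapsto(b,a)$. Every other chain draws an independent sample. The log-density ratios are $a\log4+\text{const}$ and $0$, so the literal condition holds for every kernel.

In chains $0,1,2$, the probabilities that $a=1$ are $\frac15,\frac13,\frac12$. A swap on edge $0$ or $1$ can be rejected only if the lower chain has $a=0$ and the upper chain has $a=1$. It is then rejected with probability $\frac12$. Thus $r_0=\frac2{15}$ and $r_1=\frac16$. Swaps between the target and $\pi_0$ are always accepted, so $\tau(\mathcal B_N)=\frac12$.

*The joined ladder.* The target receives a fresh uniform state between any two proposals on edge $1$. All swap outcomes are therefore independent, and Lemma 1 gives

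$$
\bar\tau_\phi=\frac1{2(1+\frac2{13}+\frac15)}+\frac12=\frac{65}{176}+\frac12 .
$$

*The variational leg alone.* The target is flipped twice between proposals on edge $1$, so its state is unchanged. Outcomes on edge $0$ are i.i.d. and independent of those on edge $1$. Suppose that an acceptance on edge $1$ is followed by the next one $G$ proposals later. The later acceptance is a restart unless all $G$ intervening proposals on edge $0$ are rejected, which has probability $r_0^G$.

At stationarity, a proposal on edge $1$ is accepted in one of two ways.

- With probability $\frac12$, it is accepted and leaves $a=0$ in the target. Then $G=1$.
- With probability $\frac13$, it is accepted and leaves $a=1$. Then $G$ is geometric with success probability $\frac23$, and $\mathbb E[r_0^G]=\frac{2r_0/3}{1-r_0/3}=\frac4{43}$.

Charging each restart to the preceding acceptance gives

$$
\tau_\phi=\frac12\Big(\frac12\cdot\frac{13}{15}+\frac13\cdot\frac{39}{43}\Big)=\frac{949}{2580}\ne\frac{65}{176}.
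$$

Hence $\bar\tau_\phi\ne\tau_\phi+\tau$. ∎
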